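\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bl}{\bs{\lambda}}
\newcommand{\bU}{\bs{U}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bt}{\bs{\tau}}
\newcommand{\hr}{\widehat{\bs{\rho}}}
\newcommand{\er}{\widetilde{\bs{\rho}}}
\newcommand{\lup}{\lambda^{\uparrow}}
\newcommand{\dU}{\,\mathrm{d}U}
\newcommand{\risk}{\mathcal{R}}

\title{The debiased Keyl's algorithm is\\ the optimal unbiased estimator for full state tomography}
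\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tomography algorithm receives $n$ copies of a mixed state $\rho\in\C^{d\times d}$, and it is \emph{unbiased} if its output has mean $\rho$. Pelecanos, Spilecki, and Wright~\cite{PSW25} found a sample-optimal unbiased algorithm, the \emph{debiased Keyl's algorithm}, and computed its first two moments. They asked whether a different measurement could give an unbiased estimator of smaller variance.

We show that it cannot. For every $n$, every $d$, and every spectrum, their algorithm has exactly the smallest variance of any unbiased estimator, both on average and in the worst case over the eigenbasis. It also minimizes every unitarily invariant convex function of the output. We prove the following further results.
\begin{itemize}
\item[$\circ$] Among unitarily covariant unbiased estimators, it is the unique minimizer of the variance. On every state, it minimizes the matrix $\E[g(\hr)]$ in the PSD order for all convex $g:\R\to\R$.
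\item[$\circ$] On pure states and on qubits, it minimizes every convex loss among these estimators.
\item[$\circ$] The second moment bound of~\cite{PSW25} is the quadratic term of a bound on the whole moment generating function.
\item[$\circ$] As an application, a truncated version of the algorithm attains the classical shadows sample complexity conjectured by Svetlichnyy~\cite{Sve26}.
\end{itemize}
\end{abstract}

\tableofcontents

\part{Introduction}\label{part:intro}

\section{Introduction}

The empirical distribution of a sample is an unbiased estimator of the distribution it was drawn from, and no other unbiased estimator does better under any convex loss. This is a basic instance of the Lehmann--Scheff\'e theorem~\cite{LS50}. To prove it, one conditions the competing estimator on the histogram of the sample.

This paper concerns the same question for a mixed state $\rho\in\C^{d\times d}$, $d\ge2$, given $\rho^{\otimes n}$. Here the classical proof breaks down: two estimators may use incompatible measurements, and then neither can be conditioned on the other. We show that there is nevertheless a best unbiased estimator, and that it is the debiased Keyl's algorithm.

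\subsection{Unbiased tomography algorithms}

Keyl's measurement~\cite{Key06} returns a Young diagram $\bl\vdash n$ and a unitary $\bU\in U(d)$. Pelecanos, Spilecki, and Wright~\cite{PSW25} define
\[
\lup_i=\lambda_i+|\{j\in[d]:\lambda_j<\lambda_i\}|-|\{j\in[d]:\lambda_j>\lambda_i\}|,
\qquad
\hr=\tfrac1n\,\bU\bl^{\uparrow}\bU^\dagger ,
\]
where a vector is identified with a diagonal matrix. Throughout, $\hr$ denotes this estimator. Their main theorems state that $\E[\hr]=\rho$ and give a formula for $\E[\hr\otimes\hr]$. For a Hermitian $O$, that formula yields
\begin{equation}\label{eq:psw}
\E[\tr(O\hr)^2]\le\frac{n-1}{n}\tr(O\rho)^2+\frac2n\tr(O^2\rho)+\frac{\E[\ell(\bl)]}{n^2}\tr(O^2),
\end{equation}
where $\ell(\lambda)$ is the number of nonzero rows of $\lambda$. They also show that $\hr$ has the least variance $\E\|\hr-\rho\|_2^2$ within a certain family of estimators built on Keyl's measurement. Their Open Problem~5 asks whether it has the least variance among all unbiased estimators, and suggests starting with pure states.

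Other unbiased estimators have appeared since. Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW25} matched~\eqref{eq:psw} using random purifications, and Nayak and Zhou~\cite{NZ26} analyzed an unbiased estimator based on a Gaussian measurement. The earlier optimality results that we know of do not answer the question. Sample complexity lower bounds such as~\cite{HHJ+16,NZ26} lose constant factors. Hayashi's theorem~\cite{Hay98} is exact, but it concerns pure states and estimators which output pure states, and these are biased. Grootveld, Maloney, Pollack, and Wu~\cite{GMPW26} proved that Keyl's algorithm has the best large deviation rate among covariant protocols, which is a statement about the limit $n\to\infty$. The closest result is Scott's~\cite{Sco06}, which determines the least average variance when $n=1$.

\subsection{The optimal unbiased estimator}

\begin{definition}[Estimators]
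An \emph{estimator} is a POVM on $(\C^d)^{\otimes n}$ whose outcome $\er$ is a Hermitian $d\times d$ matrix. Fix $1\le r\le d$. The estimator is \emph{$r$-unbiased} if $\er$ is integrable with mean $\rho$ for every state $\rho$ of rank at most $r$. It is \emph{covariant} if, for each such $\rho$ and each unitary $U$, its output on $U\rho U^\dagger$ is distributed as $U\er U^\dagger$, where $\er$ is its output on $\rho$.
\end{definition}

Ordinary unbiasedness is the case $r=d$. A smaller $r$ lets the competitor exploit a promise on the rank.

We must also account for estimators which are tuned to one state. Take $n=1$, $d=2$, and a pure state $\rho_0$. Measure a uniformly random nontrivial Pauli matrix $\bs P$, obtain a sign $\bs s$, and output $\rho_0+\frac32(\bs s-\tr(\bs P\rho_0))\bs P$. This is unbiased, and its variance at $\rho_0$ is $3$, whereas that of $\hr$ is $4$. We therefore compare estimators in one of the two standard ways~\cite{Hol11}: we average over the eigenbasis, or we require covariance. We write $\E_\alpha$ for the expectation when the input $\bs\rho$ has spectrum $\alpha$ and a Haar random eigenbasis.

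\subsubsection{The single copy case}\label{sec:single}

Let $n=1$, and write the POVM element for the output $X$ as $d\cdot p_X\cdot\tau_X$, where $p$ is a probability distribution and $\tau_X$ is a density matrix. Unbiasedness says that $d\cdot\E[\tau_{\bX}\otimes\bX]=\mathrm{SWAP}$ for $\bX\sim p$. Hence
\[
\E[\tr(\bX)]=1\qquad\text{and}\qquad\E[\tr(\tau_{\bX}\bX)]=d.
\]
The second equation forces the top eigenvalue of $\bX$ to be at least $d$ on average. So the average sorted spectrum of $\bX$ majorizes $(d,-1,\dots,-1)$, which is the spectrum of $\hr$. This recovers Scott's bound.

\subsubsection{The general case}

Our first main result extends this conclusion to every $n$ and resolves Open Problem~5 of~\cite{PSW25}.

\begin{theorem}[Optimality of the debiased Keyl's algorithm]\label{thm:main}
Let $\er$ be any $r$-unbiased estimator, and let $\alpha$ be a spectrum with at most $r$ nonzero entries. For every real convex function $\Phi$ on Hermitian matrices which is invariant under unitary conjugation,
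\[
\E_\alpha[\Phi(\er)]\ \ge\ \E_\alpha[\Phi(\hr)].
\]
In particular,
\begin{equation}\label{eq:mvue}
\E_\alpha\|\er-\bs\rho\|_2^2\ \ge\ \E_\alpha\|\hr-\bs\rho\|_2^2 .
\end{equation}
If $\er$ is covariant and equality holds in~\eqref{eq:mvue} for one $\alpha$ with exactly $r$ nonzero entries, then $\er$ and $\hr$ have the same distribution on every state of rank at most $r$.
\end{theorem}

The variance of $\hr$ depends only on $\alpha$, so $\hr$ is also minimax over the states of each fixed spectrum.

The variance adds up the error over all directions, which leaves open whether a competitor could do better in some directions by doing worse in others. For covariant estimators, the next theorem rules this out as measured by $\E\|(\er-\rho)u\|^2$, for any vector $u$.

\begin{theorem}[Optimality in the PSD order]\label{thm:psd}
Let $\er$ be covariant and $r$-unbiased, and let $\rho$ have rank at most $r$. For every convex $g:\R\to\R$ and every $W\succeq0$,
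\[
\E[\tr(W g(\er))]\ \ge\ \E[\tr(W g(\hr))].
\]
In particular, $\E[(\er-\rho)^2]\succeq\E[(\hr-\rho)^2]$ whenever the left-hand side is finite.
\end{theorem}

The function $g$ need not be operator convex. For example, the theorem covers all even matrix moments, the matrix exponential, and the negative part of the output. In two cases we obtain the full conclusion of the Lehmann--Scheff\'e theorem.

\begin{theorem}[Optimality for every convex loss]\label{thm:convex}
Let $\er$ be covariant and $r$-unbiased, and let $\rho$ have rank at most $r$. Suppose that $\rho$ is pure or that $d=2$. Then $\E[f(\er)]\ge\E[f(\hr)]$ for every real convex function $f$ on Hermitian matrices.
\end{theorem}

Here $f$ may depend on $\rho$. Thus the theorem covers the trace distance to $\rho$ and the variance of each individual observable.

\subsubsection{Higher moments}

Our last main result extends~\eqref{eq:psw} to all orders. For a Hermitian $A\prec I$, set
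\[
\Psi(A)=-\log\det(I-A)-\tr(A)\ \ge\ 0 .
\]

\begin{theorem}[Moment generating function]\label{thm:mgf}
For every state $\rho$ and every Hermitian $A\prec I$,
\[
\E\Big[\exp\big(n\tr(A\hr)-\ell(\bl)\Psi(A)\big)\Big]\le\tr\big(\rho(I-A)^{-1}\big)^n .
\]
\end{theorem}

Put $A=\theta O$. Both sides equal $1$ at $\theta=0$, and the inequality holds for small $\theta$ of either sign. So the linear terms agree, which says that $\hr$ is unbiased. Comparing the quadratic terms then gives exactly~\eqref{eq:psw}. Our proof does not use the theorems of~\cite{PSW25}.

Exponential concentration was previously proved for a random purification estimator in~\cite{PSTW26}, with a bound on the rank in place of $\ell(\bl)$. Footnote~6 of that work leaves a version involving $\ell(\bl)$ to the future. The distinction matters when $n\ll r^2$, since $\ell(\bl)$ is typically $O(\sqrt n)$.

\subsection{Application 1: the exact cost of unbiasedness}

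Theorem~\ref{thm:main} turns identities for $\hr$ into lower bounds for all unbiased estimators.

\begin{corollary}\label{cor:cost}
Let $\alpha$ have at most $r$ nonzero entries. Over all $r$-unbiased estimators,
\begin{align*}
\min\E_\alpha\|\er-\bs\rho\|_2^2
&=\frac{d-\|\alpha\|_2^2}{n}+\frac1{n^2}\E_\alpha\Big[\sum_{i<j}(\bl_i-\bl_j)+\|\bl^\uparrow-\bl\|_2^2\Big]\\
&\ge\frac{d-1}{n}+\frac{d\cdot\E_\alpha[\ell(\bl)(d-\ell(\bl))]}{n^2},
\end{align*}
and $\min\E_\alpha\|\er\|_1=\E_\alpha\|\bl^\uparrow\|_1/n$.
\end{corollary}

For pure states the two minima are $2(d-1)/n+d(d-1)/n^2$ and $1+2(d-1)/n$. The upper bound on the variance in~\cite{PSW25} is $2d/n+d^2\E[\ell(\bl)]/n^2$. When $r\le d/2$, the corollary shows that every unbiased estimator pays both of its terms, up to a constant factor.

\subsection{Application 2: shadow tomography}

In the classical shadows task~\cite{HKP20}, one first measures $\rho^{\otimes n}$ and only then learns the observables $O_1,\dots,O_m$. With probability $1-\delta$, one must estimate every $\tr(O_i\rho)$ to within $\epsilon$.

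\begin{theorem}[Classical shadows]\label{thm:shadows}
Let $\epsilon,\delta\in(0,1)$ and $L=\log(3m/\delta)$. For states of rank at most $r$ and observables with $\|O_i\|_\infty\le1$ and $\tr(O_i^2)\le F$, it suffices to take
\[
n=O\Big(\min\Big\{\frac{\sqrt{rFL}}{\epsilon},\frac{(FL)^{2/3}}{\epsilon^{4/3}}\Big\}+\frac{L}{\epsilon^2}\Big).
\]
\end{theorem}

In~\cite{PSW25}, both terms of the minimum carry a full factor of $L$. The first term above follows from~\cite{PSTW26}. Svetlichnyy~\cite{Sve26} conjectured the second, and proved that the whole expression is a lower bound when $1\le F\le d$, $\delta\le1/3$, $\epsilon\le c$, and $\log(2m)\le c\,d\min\{r,F\}$, for a universal constant $c>0$. That work bounds only the Frobenius norm of the traceless part of $O_i$; to cover this case, apply Theorem~\ref{thm:shadows} to half of the traceless part. Together, the two results determine the sample complexity in this range.

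\subsection{Technical overview}

\paragraph{Unbiasedness fixes all linear statistics.}
Any estimator may be assumed to begin by measuring $\lambda$. As in Section~\ref{sec:single}, the rest of it is described by a random pair $(\bt,\bX)$, where now $\bt$ is a state on the irreducible representation $V_\lambda$. Following the classical completeness argument~\cite{LS50}, we show that unbiasedness determines $\E[\bt\otimes\bX]$ separately for each $\lambda$. Each optimality proof then bounds the loss from below by an expression which is linear in $\bt$, affine in $\bX$, and tight for $\hr$, either directly or through Jensen's inequality.

\paragraph{One inequality per column.}
The space $V_\lambda$ sits inside a tensor product of antisymmetric subspaces, one for each column of $\lambda$. A column of height $k$ behaves like $k$ fermions. By the Pauli exclusion principle, in the form used by Coleman~\cite{Col63}, their total $X$-energy is at most the sum of the $k$ largest eigenvalues of $X$. This energy is a linear statistic, so we get one inequality for each column height. These are precisely the inequalities needed to majorize $\lup$.

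\paragraph{Signed weights.}
For Theorem~\ref{thm:psd}, we would like to couple each eigenvalue of $\bX$ with an eigenvalue of $\lup$. The natural weights for this coupling can be negative. We show that their sums over initial and final segments are nonnegative, and this is enough because the gap between a convex function and its tangent grows as the point of tangency moves away.

\paragraph{A Gaussian comparison.}
For Theorem~\ref{thm:mgf}, we use the QR decomposition to write $\hr$ as a conditional expectation of a Gaussian estimator whose generating function is explicit. Gaussian estimators of this form appear in~\cite{NZ26}, and Rubin~\cite{Rub26} has already rederived the second moment formula of~\cite{PSW25} from a conditional expectation. What we add is the exponential bound, together with a way of discarding unusually tall columns for Theorem~\ref{thm:shadows}.

\subsection{Open problems}

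\begin{enumerate}
\item \textbf{(All convex losses)} Does Theorem~\ref{thm:convex} hold for mixed states when $d\ge3$? We do not know this even for the loss $f(X)=\tr(OX)^2$.
\item \textbf{(Finite measurements)} The proof of Theorem~\ref{thm:main} shows that a minimum variance estimator must use rotated highest weight vectors, even if it is not covariant. How few outcomes can it have?
\end{enumerate}

\subsection{Paper organization}

Part~\ref{part:intro} ends with the preliminaries. Part~\ref{part:apps} deduces the two applications from the main theorems. Part~\ref{part:tools} develops our tools for an arbitrary unbiased estimator. Part~\ref{part:proofs} proves Theorems~\ref{thm:main}--\ref{thm:mgf}.

\section{Preliminaries}

Random variables are set in boldface. We write $e_1,\dots,e_d$ for the standard basis, $P_k$ for the projector onto $e_1,\dots,e_k$, and $\mathrm{d}U$ for the Haar probability measure. A real convex function is bounded below by an affine one, so its expectation at an integrable random variable exists in $(-\infty,\infty]$. The representation theory below can be found in~\cite[Lectures 6 and 15]{FH91}.

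\subsection{Young diagrams and representations}

A Young diagram $\lambda$ is padded with zeros to length $d$. Its \emph{blocks} are the maximal runs of rows of equal length. We write $0=k_0<k_1<\dots<k_s=d$ for their endpoints, so that block $b$ is $\{k_{b-1}+1,\dots,k_b\}$. For $b<s$, the diagram has a column of height $k_b$. For $i$ in block $b$,
\begin{equation}\label{eq:up}
\lup_i=\lambda_i+d-k_b-k_{b-1}.
\end{equation}
Thus $\lup$ is constant on each block and strictly decreases from one block to the next.

\paragraph{Schur--Weyl duality.}
We have $(\C^d)^{\otimes n}\cong\bigoplus_{\lambda\vdash n}\mathrm{Sp}_\lambda\otimes V_\lambda$, and $g^{\otimes n}\cong\bigoplus_\lambda I\otimes\nu_\lambda(g)$ for every $g\in\C^{d\times d}$. The $\nu_\lambda$ are polynomial and restrict to pairwise non-isomorphic irreducible representations of $U(d)$. Write $\dim(\lambda)=\dim\mathrm{Sp}_\lambda$ and $D_\lambda=\dim V_\lambda$. Taking traces,
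\begin{equation}\label{eq:trace}
\sum_\lambda\dim(\lambda)\tr(\nu_\lambda(g))=\tr(g)^n .
\end{equation}
\emph{Weak Schur sampling} measures $\lambda$ and leaves the unnormalized state $\dim(\lambda)\nu_\lambda(\rho)$ on $V_\lambda$. This state is nonzero exactly when $\ell(\lambda)\le\mathrm{rank}(\rho)$. For an operator $\tau$ on $V_\lambda$ and a $d\times d$ matrix $X$, we abbreviate
\[
\tau^U=\nu_\lambda(U)\tau\nu_\lambda(U)^\dagger,\qquad X^U=UXU^\dagger .
\]

\paragraph{Columns.}
If $\lambda$ has column heights $h_1,h_2,\dots$, then $V_\lambda$ is the subrepresentation of $\bigotimes_c\wedge^{h_c}\C^d$ generated by the unit highest weight vector
\[
v=\bigotimes_c\,(e_1\wedge\dots\wedge e_{h_c}).
\]
Put $\omega=vv^\dagger$. From this formula, $\omega^U=\omega$ whenever $U$ is block diagonal with respect to the blocks of $\lambda$. Also,
\begin{equation}\label{eq:triangular}
\nu_\lambda(R)v=\prod_{i\le\ell(\lambda)}R_{ii}^{\lambda_i}\cdot v\qquad\text{for every upper triangular }R.
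\end{equation}
By the QR decomposition, each $\nu_\lambda(g)\omega\nu_\lambda(g)^\dagger$ is therefore a nonnegative multiple of some $\omega^U$. \emph{Keyl's measurement} is weak Schur sampling followed by the POVM $D_\lambda\,\omega^U\dU$.

\paragraph{Weights.}
The following facts hold for every highest weight $\lambda\in\Z^d$, even with negative entries. The space $V_\lambda$ is spanned by products of the lowering operators $E_{i+1,i}$ applied to $v$. Every weight of $V_\lambda$ is majorized by $\lambda$, and the weight $\lambda$ occurs once. Finally, Pieri's rule states that $V_\lambda\otimes\C^d\cong\bigoplus_jV_{\lambda+e_j}$, where $j$ runs over the first rows of the blocks.

\subsection{Completeness}

\begin{lemma}\label{lem:complete}
\begin{enumerate}
\item[(i)] The operators $\omega^U$ span all operators on $V_\lambda$.
\item[(ii)] Suppose $\sum_{\ell(\lambda)\le r}\tr(Z_\lambda\nu_\lambda(\rho))=0$ for all states $\rho$ of rank at most $r$, where $\lambda\vdash n$. Then every $Z_\lambda$ is zero.
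\end{enumerate}
\end{lemma}

\begin{proof}
We use the fact that a polynomial in the entries of two matrices $g,h$ which vanishes whenever $h=g^\dagger$ vanishes identically.

For (i), suppose $\tr(Z\omega^U)=0$ for all $U$. Then $\tr(Z\nu_\lambda(g)\omega\nu_\lambda(h))$ vanishes for $h=g^\dagger$, and so for all $g,h$. By irreducibility, $Z=0$.

For (ii), homogeneity shows that $\sum_\lambda\tr(Z_\lambda\nu_\lambda(gP_rh))$ vanishes for $h=g^\dagger$, and so for all $g,h$. Since the $\nu_\lambda$ are irreducible and non-isomorphic, the tuples $(\nu_\lambda(g))_\lambda$ span $\bigoplus_\lambda\mathrm{End}(V_\lambda)$. Hence $\tr(Z_\lambda S\nu_\lambda(P_r)T)=0$ for each $\lambda$ and all $S,T$. As $\nu_\lambda(P_r)\ne0$, we get $Z_\lambda=0$.
\end{proof}

\part{Applications}\label{part:apps}

\section{The exact cost of unbiasedness}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
By Theorem~\ref{thm:main}, both minima are attained by $\hr$. This gives the claim about the trace norm, and shows that the least variance is $\E_\alpha\|\bl^\uparrow\|_2^2/n^2-\|\alpha\|_2^2$.

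Let $\eta=\lup-\lambda$. Then $\langle\lambda,\eta\rangle=\sum_{i<j}(\lambda_i-\lambda_j)=\sum_i\lambda_i(d+1-2i)$, so
\[
\|\lup\|_2^2=\sum_i\lambda_i(\lambda_i+1-2i)+dn+\sum_{i<j}(\lambda_i-\lambda_j)+\|\eta\|_2^2 .
\]
Under weak Schur sampling, the first sum has mean $n(n-1)\|\alpha\|_2^2$~\cite[Proposition~2.34]{OW15}. This proves the formula. For the inequality, let $\ell=\ell(\lambda)$. The last $d-\ell$ entries of $\eta$ equal $-\ell$, and the entries sum to zero, so the first $\ell$ have average $d-\ell$. Hence $\|\eta\|_2^2\ge\ell(d-\ell)^2+(d-\ell)\ell^2=d\ell(d-\ell)$.
\end{proof}

\section{Shadow tomography}

Fix $O$ with $\|O\|_\infty\le1$ and $\tr(O^2)\le F$. For $|x|\le1/2$ we have $(1-x)^{-1}\le1+x+2x^2$ and $-\log(1-x)-x\le x^2$. So Theorem~\ref{thm:mgf} with $A=\theta O$ gives, for every $k$ and $|\theta|\le1/2$,
\begin{equation}\label{eq:bernstein}
\E\Big[e^{\theta n\tr(O(\hr-\rho))}\cdot1[\ell(\bl)\le k]\Big]\le e^{\theta^2(2n+kF)} .
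\end{equation}
We would like to take $k=O(\sqrt n)$. However, the event $\ell(\bl)>k$ may be much more likely than $\delta$. When it occurs, we throw away the columns responsible for it.

\begin{definition}[Truncated algorithm]
Let $k=\min\{r,\lceil8\sqrt n\rceil\}$.
\begin{enumerate}
\item Perform weak Schur sampling to obtain $\lambda$. Let $c_1,\dots,c_q$ be its column heights which exceed $k$, and let $\mu$ be the diagram formed by the other columns.
\item View $V_\lambda$ as a subspace of $V_\mu\otimes\bigotimes_j\wedge^{c_j}\C^d$, and trace out the exterior powers.
\item Apply Keyl's POVM on $V_\mu$ to obtain $U$. Set $X=U\mu^\uparrow U^\dagger$, or $X=0$ if $\mu$ is empty.
\item Given $O$, output $\tr(OX)/n$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:truncate}
For $|\theta|\le1/2$, the truncated algorithm satisfies
$\E\big[e^{\theta\tr(O(\bX-n\rho))}\big]\le\frac32\,e^{\theta^2(2n+kF)}$.
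\end{lemma}

\begin{proof}
If $k=r$, no column is ever removed and~\eqref{eq:bernstein} applies. So assume $k\ge8\sqrt n$. Fix $\lambda$, and put $t=\sum_jc_j$.

The subspace $V_\lambda$ is invariant under the PSD operator $\nu_\mu(\rho)\otimes\bigotimes_j\wedge^{c_j}\rho$, which acts on it as $\nu_\lambda(\rho)$. Hence that operator dominates $\nu_\lambda(\rho)$ extended by zero. Next, $\tr(\wedge^c\rho)$ is the $c$-th elementary symmetric polynomial of a probability vector, so it is at most $1/c!$. Finally, a standard tableau of shape $\lambda$ is determined by the set of entries in each tall column and the relative order of the other entries. Therefore $\dim(\lambda)\le\dim(\mu)\prod_jn^{c_j}/c_j!$. Together, these facts show that the unnormalized state after Step~2 is at most
\[
\prod_j\frac{n^{c_j}}{(c_j!)^2}\cdot\dim(\mu)\nu_\mu(\rho)
\]
in the PSD order.

The operator $\dim(\mu)\nu_\mu(\rho)$ is the state left by weak Schur sampling on $n-t$ copies. Fix $(c_j)$ and sum over $\mu$, which has at most $k$ rows. Apply~\eqref{eq:bernstein} with $n-t$ copies (it is trivial if $t=n$), and use $|\theta t\tr(O\rho)|\le t/2$. The total contribution of $(c_j)$ is at most
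\[
e^{\theta^2(2n+kF)}\prod_j\frac{e^{c_j/2}n^{c_j}}{(c_j!)^2}.
\]
For $c>8\sqrt n$, the bound $c!\ge(c/e)^c$ gives $e^{c/2}n^c/(c!)^2\le(e^{5/2}/64)^c\le4^{-c}$. The sum of $\prod_j4^{-c_j}$ over all finite sequences of positive integers, including the empty one, is $\sum_{q\ge0}3^{-q}=3/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shadows}]
Apply Markov's inequality to Lemma~\ref{lem:truncate} with $\theta=\pm n\epsilon/(4n+2kF)$, noting that $|\theta|\le1/4$. This gives
\[
\Pr\Big[\big|\tr(O\bX)/n-\tr(O\rho)\big|>\epsilon\Big]\le3\exp\Big(-\frac{n^2\epsilon^2}{8n+4kF}\Big).
\]
The right-hand side is at most $\delta/m$ once $n\ge16L/\epsilon^2$ and $n^2\epsilon^2\ge8kFL$. Since $k\le\min\{r,9\sqrt n\}$, the second condition holds if either $n\ge\sqrt{8rFL}/\epsilon$ or $n\ge(72FL/\epsilon^2)^{2/3}$. A union bound over the observables finishes the proof.
\end{proof}

\part{The structure of unbiased estimators}\label{part:tools}

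\section{Reduction to one irreducible representation}

Fix an $r$-unbiased estimator $\er$, and let $M$ be the POVM of the rescaled output $n\er$. Define a POVM $M_\lambda$ on $V_\lambda$ by compressing $M$ to $\mathrm{Sp}_\lambda\otimes V_\lambda$, tracing out $\mathrm{Sp}_\lambda$, and dividing by $\dim(\lambda)$. By Schur--Weyl duality, for $\rho$ of rank at most $r$ and any Borel set $S$,
\begin{equation}\label{eq:law}
\Pr[n\er\in S]=\sum_{\ell(\lambda)\le r}\dim(\lambda)\tr\big(M_\lambda(S)\nu_\lambda(\rho)\big).
\end{equation}
From now on, $\ell(\lambda)\le r$. By the Radon--Nikodym theorem we can write
\[
M_\lambda(\mathrm{d}X)=D_\lambda\,\tau_X\,p_\lambda(\mathrm{d}X),
\]
where $p_\lambda=\tr(M_\lambda)/D_\lambda$ is a probability measure and each $\tau_X$ is a density matrix on $V_\lambda$. Let $\bX\sim p_\lambda$ and $\bt=\tau_{\bX}$, and write $\E_\lambda$ for the expectation over this pair. For the debiased Keyl's algorithm, the pair is $(\omega^{\bU},(\lup)^{\bU})$ with $\bU$ Haar random.

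Call a function $B(\tau,X)$ \emph{invariant} if $B(\tau^U,X^U)=B(\tau,X)$ for all $U$.

\begin{lemma}[Linear statistics]\label{lem:transfer}
We have $\E_\lambda\|\bX\|_2<\infty$. If $B(\tau,X)$ is invariant, linear in $\tau$, and affine in $X$, then
\[
\E_\lambda[B(\bt,\bX)]=B(\omega,\lup).
\]
\end{lemma}

\begin{proof}
By irreducibility, there are finitely many states $\rho$ of rank at most $r$ for which the operators $\nu_\lambda(\rho)$ have a positive definite sum. The output is integrable on each of them, so~\eqref{eq:law} gives the first claim.

For a Hermitian $A$, let $Z_\lambda=\int\tr(AX)M_\lambda(\mathrm{d}X)=D_\lambda\E_\lambda[\tr(A\bX)\bt]$. Unbiasedness and~\eqref{eq:law} give
\[
\sum_{\ell(\lambda)\le r}\dim(\lambda)\tr(Z_\lambda\nu_\lambda(\rho))=n\tr(A\rho)
\]
for every state of rank at most $r$. The same equation holds for the debiased Keyl's algorithm, so by Lemma~\ref{lem:complete}(ii) the two estimators have the same $Z_\lambda$. As $A$ is arbitrary, they have the same $\E_\lambda[\bt\otimes\bX]$. They also have the same $\E_\lambda[\bt]=I/D_\lambda$. Hence they have the same $\E_\lambda[B(\bt,\bX)]$. For the debiased Keyl's algorithm, this equals $B(\omega,\lup)$ by invariance.
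\end{proof}

Now suppose that $\er$ is covariant. By~\eqref{eq:law} and Lemma~\ref{lem:complete}(ii), we have $M_\lambda(USU^\dagger)=M_\lambda(S)^U$. Given a state $\sigma$ on $V_\lambda$ and a continuous function $f$ bounded below by an affine function, define
\begin{equation}\label{eq:risk}
\risk(\tau,X)=D_\lambda\int\tr(\sigma\tau^U)\,f(X^U)\dU .
\end{equation}
This function is invariant and linear in $\tau$. Averaging the covariance relation over $U$ gives
\begin{equation}\label{eq:covariant}
\int f(X)\tr(\sigma M_\lambda(\mathrm{d}X))=\E_\lambda[\risk(\bt,\bX)].
\end{equation}
For the debiased Keyl's algorithm, the right-hand side is $\risk(\omega,\lup)$.

\section{Column marginals}

\begin{definition}
Let $\tau$ be an operator on $V_\lambda$. For $0<b<s$, fix a column of $\lambda$ of height $k_b$, and regard its factor $\wedge^{k_b}\C^d$ as a subspace of $(\C^d)^{\otimes k_b}$. Let $\gamma_b(\tau)$ be the sum of the marginals of $\tau$ on these $k_b$ qudits. Set $\gamma_0(\tau)=0$ and $\gamma_s(\tau)=\tr(\tau)I$. For $1\le b\le s$, put
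\[
\beta_b(\tau)=\gamma_b(\tau)-\gamma_{b-1}(\tau).
\]
\end{definition}

These maps are linear, and they satisfy $\gamma_b(\tau^U)=\gamma_b(\tau)^U$ and $\gamma_b(\omega)=P_{k_b}$. In particular, $\beta_b(\omega)$ is the projector onto block $b$.

\begin{lemma}[Pauli exclusion]\label{lem:pauli}
Let $\tau$ be a density matrix on $V_\lambda$, and let $X$ be Hermitian with eigenvalues $x_1\ge\dots\ge x_d$. Then $\tr(\gamma_b(\tau)X)\le x_1+\dots+x_{k_b}$, with equality for $b=s$.
\end{lemma}

\begin{proof}
The cases $b=0$ and $b=s$ are immediate. Otherwise, the left-hand side is the expectation of $X^{(1)}+\dots+X^{(k_b)}$ in a state on $\wedge^{k_b}\C^d$, where $X^{(i)}$ acts on the $i$-th qudit. Wedge products of eigenvectors of $X$ diagonalize this operator. Its eigenvalues are therefore sums of $k_b$ of the $x_i$ with distinct indices.
\end{proof}

\begin{lemma}\label{lem:forms}
Every invariant bilinear form $B(\tau,A)$ satisfies
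\[
B(\tau,A)=\sum_{b=1}^sK_b\tr(\beta_b(\tau)A),
\]
where $K_b=B(\omega,e_le_l^\dagger)$ for any $l$ in block $b$.
\end{lemma}

\begin{proof}
The linear functional $A\mapsto B(\omega,A)$ is invariant under block diagonal unitaries. So it is a linear combination of the traces of the diagonal blocks of $A$, which is the claim for $\tau=\omega$. Both sides are invariant, so the claim holds for every $\omega^U$. It holds for all $\tau$ by Lemma~\ref{lem:complete}(i).
\end{proof}

\section{Positivity of partial sums}

The matrices $\beta_b(\tau)$ need not be PSD when $\tau$ is. This section proves a substitute, which we need only for Theorem~\ref{thm:psd}. For an operator $Z$ on $V_\lambda\otimes\C^d$, write $\kappa_l(Z)=\tr(Z(\omega\otimes e_le_l^\dagger))$.

\begin{lemma}\label{lem:tail}
Let $\lambda\in\Z^d$ be a highest weight with $\lambda_k>\lambda_{k+1}$. Let $Z\succeq0$ commute with the action of $U(d)$ on $V_\lambda\otimes\C^d$. Then there is a $Z'\succeq0$, also commuting with this action, such that
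\[
\kappa_l(Z')=\kappa_l(Z)\cdot1[l>k]\qquad\text{for all }l\in[d].
\]
\end{lemma}

\begin{proof}
Let $U(d-k)$ act on the last $d-k$ coordinates. For a highest weight $\mu$, let $V_\mu^\circ\subseteq V_\mu$ be the sum of the weight spaces whose weights agree with $\mu$ in the first $k$ coordinates. A product of lowering operators produces such a weight exactly when it uses only the $E_{i+1,i}$ with $i>k$. Hence $V_\mu^\circ$ is the irreducible representation of $U(d-k)$ with highest weight $(\mu_{k+1},\dots,\mu_d)$.

Set $H=V_\lambda^\circ\otimes\mathrm{span}\{e_{k+1},\dots,e_d\}$. Let $\mathcal J$ be the set of rows $j>k$ which begin a block of $\lambda$. It contains $k+1$ because $\lambda_k>\lambda_{k+1}$. By Pieri's rule for $U(d-k)$,
\[
H=\bigoplus_{j\in\mathcal J}H_j,\qquad H_j\cong V^\circ_{\lambda+e_j},
\]
and the summands are pairwise non-isomorphic. Let $Q_j$ project onto $H_j$. By Schur's lemma, the compression of $Z$ to $H$ equals $\sum_jz_jQ_j$ with every $z_j\ge0$.

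For $j\in\mathcal J$, let $\Pi_j$ project $V_\lambda\otimes\C^d$ onto $V_{\lambda+e_j}$. We make three observations.
\begin{enumerate}
\item If $l\le k$, then $\Pi_j(v\otimes e_l)=0$. Indeed, $\lambda+e_l$ is not majorized by $\lambda+e_j$, so it is not a weight of $V_{\lambda+e_j}$.
\item The compression of $\Pi_j$ to $H$ is $c_jQ_j$ for some $c_j\ge0$. Indeed, $\Pi_j$ preserves weights, so it maps $H$ into $V^\circ_{\lambda+e_j}$. It commutes with $U(d-k)$, so by Schur's lemma it kills $H_{j'}$ for $j'\ne j$.
\item We have $c_j>0$. Otherwise $\Pi_j$ would kill $H$, and so by the first observation it would kill $v\otimes\C^d$. The $U(d)$-translates of this subspace span $V_\lambda\otimes\C^d$, which would force $\Pi_j=0$.
\end{enumerate}
Take $Z'=\sum_{j\in\mathcal J}(z_j/c_j)\Pi_j$. It kills $v\otimes e_l$ for $l\le k$. It has the same compression to $H$ as $Z$, and $v\otimes e_l\in H$ for $l>k$.
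\end{proof}

\begin{corollary}\label{cor:segments}
Let $\sigma$ be a state on $V_\lambda$ and let $W\succeq0$. Let $K_1,\dots,K_s$ be the coefficients from Lemma~\ref{lem:forms} of the invariant form
\begin{equation}\label{eq:B}
B(\tau,A)=D_\lambda\int\tr(\sigma\tau^U)\tr(WA^U)\dU .
\end{equation}
If $\tau\succeq0$ and $\mathcal I$ is an initial or final segment of $\{1,\dots,s\}$, then $\sum_{b\in\mathcal I}K_b\beta_b(\tau)\succeq0$.
\end{corollary}

\begin{proof}
The case $\mathcal I=\{1,\dots,s\}$ holds because $B(\tau,A)\ge0$ for $A\succeq0$. Now let $0<a<s$.

We have $B(\tau,A)=\tr(Z(\tau\otimes A))$, where $Z\succeq0$ is the average of $D_\lambda\,\sigma\otimes W$ over conjugation by $\nu_\lambda(U)\otimes U$. Take $Z'$ from Lemma~\ref{lem:tail} with $k=k_a$. By Lemma~\ref{lem:forms},
\[
\sum_{b>a}K_b\tr(\beta_b(\tau)A)=\tr(Z'(\tau\otimes A)),
\]
which is nonnegative for all $A\succeq0$. This handles final segments.

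For initial segments we pass to the complex conjugate representation $\overline{V_\lambda}$. Since $\tr(\sigma\tau^U)$ is real, we also have $B(\tau,A)=\tr(Y(\overline\tau\otimes A))$, where $Y\succeq0$ is the average of $D_\lambda\,\overline\sigma\otimes W$ over conjugation by $\overline{\nu_\lambda(U)}\otimes U$. List the coordinates of $\C^d$ in reverse order. Then $\overline v$ is the highest weight vector of $\overline{V_\lambda}$, and its weight is $(-\lambda_d,\dots,-\lambda_1)$. Apply Lemma~\ref{lem:tail} with $k=d-k_a$. In the original order, this gives an invariant $Y'\succeq0$ with
\[
\tr(Y'(\overline\omega\otimes e_le_l^\dagger))=B(\omega,e_le_l^\dagger)\cdot1[l\le k_a].
\]
The form $\tr(Y'(\tau^{\mathsf T}\otimes A))$ is invariant and bilinear. By Lemma~\ref{lem:forms} it equals $\sum_{b\le a}K_b\tr(\beta_b(\tau)A)$, and it is nonnegative when $\tau,A\succeq0$.
\end{proof}

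\part{The optimality and moments of the debiased Keyl's estimator}\label{part:proofs}

\section{Minimum variance}

Let $\bx=(\bx_1\ge\dots\ge\bx_d)$ be the spectrum of $\bX$.

\begin{lemma}[Main Lemma]\label{lem:majorize}
For every $r$-unbiased estimator and every $\lambda$ with $\ell(\lambda)\le r$, the vector $\E_\lambda[\bx]$ majorizes $\lup$.
\end{lemma}

\begin{proof}
The form $\tr(\gamma_b(\tau)X)$ is invariant and bilinear. By Lemmas~\ref{lem:pauli} and~\ref{lem:transfer},
\[
\sum_{i\le k_b}\E_\lambda[\bx_i]\ \ge\ \E_\lambda[\tr(\gamma_b(\bt)\bX)]=\tr(P_{k_b}\lup)=\sum_{i\le k_b}\lup_i,
\]
with equality for $b=s$. The function $k\mapsto\sum_{i\le k}\E_\lambda[\bx_i]$ is concave, while $k\mapsto\sum_{i\le k}\lup_i$ is affine between consecutive endpoints $k_{b-1}$ and $k_b$. So the inequality holds for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Schur's lemma, averaging $\nu_\lambda(\rho)$ over the eigenbasis of $\rho$ gives a multiple of the identity. So by~\eqref{eq:law}, the distribution of $n\er$ under $\E_\alpha$ is obtained by drawing $\bl$ from weak Schur sampling and then drawing $\bX\sim p_{\bl}$. The distribution of $\bl$ does not depend on the estimator. For each $\lambda$,
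\[
\E_\lambda[\Phi(\bX/n)]=\E_\lambda[\Phi(\bx/n)]\ \ge\ \Phi(\E_\lambda[\bx]/n)\ \ge\ \Phi(\lup/n).
\]
The first inequality is Jensen's. The second holds because, by Lemma~\ref{lem:majorize}, $\lup$ is a convex combination of permutations of $\E_\lambda[\bx]$. Averaging over $\bl$ proves the first claim. Unbiasedness gives $\E_\alpha\|\er-\bs\rho\|_2^2=\E_\alpha\|\er\|_2^2-\|\alpha\|_2^2$, and~\eqref{eq:mvue} follows.

Now suppose equality holds in~\eqref{eq:mvue}, where $\alpha$ has exactly $r$ nonzero entries. Every $\lambda$ with $\ell(\lambda)\le r$ has positive probability, so $\E_\lambda\|\bx\|_2^2=\|\lup\|_2^2$ for each of them. Summation by parts gives
\[
\E_\lambda\|\bx\|_2^2-\|\lup\|_2^2
=\E_\lambda\|\bx-\lup\|_2^2+2\sum_{k<d}(\lup_k-\lup_{k+1})\sum_{i\le k}\big(\E_\lambda[\bx_i]-\lup_i\big).
\]
Every term on the right is nonnegative by Lemma~\ref{lem:majorize}. Hence $\bx=\lup$ almost surely.

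It remains to identify $\bt$. Let $J(X)$ be the derivative of $\nu_\lambda(e^{tX})$ at $t=0$. The operator $J(\lup)$ acts on the weight space $\mu$ as the scalar $\langle\mu,\lup\rangle$, and
\[
\langle\lambda-\mu,\lup\rangle=\sum_{k<d}(\lup_k-\lup_{k+1})\sum_{i\le k}(\lambda_i-\mu_i)\ \ge\ 0 .
\]
If this is zero, then $\mu$ and $\lambda$ have the same sum on each block, so $\langle\mu,\lambda\rangle=\|\lambda\|_2^2$. Majorization also gives $\|\mu\|_2\le\|\lambda\|_2$, and therefore $\mu=\lambda$. Thus the top eigenvalue of $J(\lup)$ is $\langle\lambda,\lup\rangle$, and its eigenspace is spanned by $v$.

On the other hand, Lemma~\ref{lem:transfer} gives $\E_\lambda[\tr(\bt J(\bX))]=\langle\lambda,\lup\rangle$. So $\bt$ is almost surely the top eigenprojector of $J(\bX)$. That is, $(\bt,\bX)=(\omega^{\bU},(\lup)^{\bU})$ for some random unitary $\bU$. If the estimator is covariant, then $p_\lambda$ is invariant under conjugation, so it is the uniform measure on the conjugates of $\lup$. Then $M_\lambda$ is the POVM of the debiased Keyl's algorithm, and~\eqref{eq:law} finishes the proof.
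\end{proof}

\section{Optimality in the PSD order}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
Replacing $g(x)$ by $g(x/n)$, we may work with the rescaled outputs. Fix $\lambda$ and a state $\sigma$ on $V_\lambda$, and let $B$ be the form in~\eqref{eq:B}. By~\eqref{eq:law} and~\eqref{eq:covariant}, it suffices to show that
\[
\E_\lambda[B(\bt,g(\bX))]\ \ge\ B(\omega,g(\lup)).
\]

Let $y_1>\dots>y_s$ be the values of $\lup$ on the blocks. For each $b$, choose an affine function $g_b\le g$ with $g_b(y_b)=g(y_b)$. Their slopes are nonincreasing in $b$. Fix $x\in\R$, and consider the nonnegative sequence
\[
\Delta_b=g(x)-g_b(x).
\]
Suppose $x\le y_{b+1}$. The affine function $g_b-g_{b+1}$ is nondecreasing, and it is nonpositive at $y_{b+1}$, so it is nonpositive at $x$. Hence $\Delta_b\ge\Delta_{b+1}$. Symmetrically, $x\ge y_b$ implies $\Delta_b\le\Delta_{b+1}$. So $\Delta$ is nonincreasing on the initial segment $\{b:y_b\ge x\}$ and nondecreasing on its complement. It is therefore a nonnegative combination of indicators of initial and final segments. By Corollary~\ref{cor:segments}, for every $\tau\succeq0$,
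\[
\sum_b\big(g(x)-g_b(x)\big)K_b\beta_b(\tau)\succeq0 .
\]

Given a Hermitian $X$, evaluate this inequality on each vector of an orthonormal eigenbasis of $X$, with $x$ the corresponding eigenvalue, and add up the results. By Lemma~\ref{lem:forms},
\[
B(\tau,g(X))=\sum_bK_b\tr(\beta_b(\tau)g(X))\ \ge\ \sum_bK_b\tr(\beta_b(\tau)g_b(X)).
\]
The right-hand side is invariant, linear in $\tau$, and affine in $X$. By Lemma~\ref{lem:transfer}, its expectation at $(\bt,\bX)$ is
\[
\sum_bK_b\tr(\beta_b(\omega)g_b(\lup))=\sum_bK_b\tr(\beta_b(\omega)g(\lup))=B(\omega,g(\lup)).
\]
Here we used that $\beta_b(\omega)$ projects onto block $b$, where $g_b(\lup)$ and $g(\lup)$ agree. This proves the first claim. The second is the case $g(x)=x^2$, since $\E[(\er-\rho)^2]=\E[\er^2]-\rho^2$.
\end{proof}

\section{Pure states and qubits}

We begin with a comparison of $2\times2$ random matrices. For integers $p,q\ge0$, let
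\[
\bs\Pi_{p,q}=\begin{pmatrix}\bs z&\sqrt{\bs z(1-\bs z)}\,e^{i\bs\theta}\\ \sqrt{\bs z(1-\bs z)}\,e^{-i\bs\theta}&1-\bs z\end{pmatrix},
\]
where $\bs z\sim\mathrm{Beta}(p+1,q+1)$ and $\bs\theta$ is an independent uniform angle.

\begin{lemma}\label{lem:beta}
Let $t=p+q\ge1$. For every convex function $h$ on Hermitian $2\times2$ matrices,
\[
\E[h(\bs\Pi_{p,q})]\ \ge\ \E\Big[h\Big(\frac pt\,\bs\Pi_{t,0}+\frac qt\,(I-\bs\Pi_{t,0})\Big)\Big].
\]
\end{lemma}

\begin{proof}
For real $z,w$, let $\bar h(z,w)$ be the average over $\theta$ of $h$ at the Hermitian matrix with diagonal $(z,1-z)$ and upper right entry $we^{i\theta}$. Then $\bar h$ is convex and even in $w$, so it is nondecreasing in $|w|$.

Let $\bs u\sim\mathrm{Beta}(t+1,1)$, and put $\bs w=\sqrt{\bs u(1-\bs u)}$. Let $\bs y\sim\mathrm{Beta}(p+1,q)$ be independent of $\bs u$, with $\bs y=1$ if $q=0$. By the product rule for beta distributions, $\bs y\bs u$ is distributed as $\bs z$. Moreover $1-\bs y\bs u\ge\bs y(1-\bs u)$, so $\sqrt{\bs y\bs u(1-\bs y\bs u)}\ge\bs y\bs w$. Monotonicity in $|w|$, followed by Jensen's inequality in $\bs y$, gives
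\[
\E[h(\bs\Pi_{p,q})]\ \ge\ \E[\bar h(a\bs u,\,a\bs w)],\qquad a=\frac{p+1}{t+1}.
\]
The same argument applied to $1-\bs z$, together with evenness, gives
\[
\E[h(\bs\Pi_{p,q})]\ \ge\ \E[\bar h(1-a'\bs u,\,-a'\bs w)],\qquad a'=\frac{q+1}{t+1}.
\]
Average these two inequalities with weights $p/t$ and $q/t$. Since $pa-qa'=p-q$, convexity of $\bar h$ yields
\[
\E[h(\bs\Pi_{p,q})]\ \ge\ \E\Big[\bar h\Big(\frac qt+\frac{p-q}{t}\bs u,\ \frac{p-q}{t}\bs w\Big)\Big],
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Again we rescale $f$ and work with $n\er$. If $\rho$ is pure or $d=2$, every diagram that occurs has the form $\lambda=(N+c,c,\dots,c)$. Then $V_\lambda$ is the symmetric subspace of $(\C^d)^{\otimes N}$, up to a power of the determinant. If $N=0$, then $V_\lambda$ is one-dimensional and covariance makes $\E_\lambda[\bX]$ a scalar matrix. It has trace $n$ by Lemma~\ref{lem:transfer}, so it equals $\lup$, and Jensen's inequality suffices. So let $N\ge1$.

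We have $\nu_\lambda(\rho)=D_\lambda\int\nu_\lambda(\rho^{1/2}U)\,\omega\,\nu_\lambda(\rho^{1/2}U)^\dagger\dU$. By~\eqref{eq:triangular}, this is a nonnegative combination of states $\sigma=(uu^\dagger)^{\otimes N}$ with $u$ a unit vector. Fix one such $\sigma$, and define $\risk$ by~\eqref{eq:risk}. It is convex in $X$. By~\eqref{eq:law} and~\eqref{eq:covariant}, it suffices to show that $\E_\lambda[\risk(\bt,\bX)]\ge\risk(\omega,\lup)$.

For a density matrix $\tau$, let $T(\tau,X)=\diag(a,a',\dots,a')$, where $a=\tr(\gamma_1(\tau)X)$ and $a+(d-1)a'=\tr(X)$. Lemma~\ref{lem:transfer} gives $\E_\lambda[T(\bt,\bX)]=\lup$. By Jensen's inequality, it is therefore enough to prove
\begin{equation}\label{eq:pointwise}
\risk(\tau,X)\ \ge\ \risk(\omega,T(\tau,X)).
\end{equation}
Both sides are invariant, so we may take $X=\diag(x)$. Averaging $\tau$ over diagonal unitaries then changes neither side, and it turns $\tau$ into a mixture of the occupation number states $\tau_\mu$, where $\mu\in\Z_{\ge0}^d$ has sum $N$. The left side of~\eqref{eq:pointwise} is linear in $\tau$ and the right side is convex in $\tau$. So we may take $\tau=\tau_\mu$. In this case $a=\langle\mu,x\rangle/N$, and
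\begin{equation}\label{eq:dirichlet}
\risk(\tau_\mu,x)=\frac{(N+d-1)!}{(d-1)!}\int\prod_i\frac{|u^\dagger Ue_i|^{2\mu_i}}{\mu_i!}\;f(UxU^\dagger)\dU .
\end{equation}

Suppose $\mu_j>0$ for some $j\ge2$, and put $(p,q)=(\mu_1,\mu_j)$ and $t=p+q$. Consider the move
\[
(\mu_1,\mu_j)\mapsto(t,0),\qquad(x_1,x_j)\mapsto\Big(\frac{px_1+qx_j}{t},\frac{qx_1+px_j}{t}\Big).
\]
It preserves $\langle\mu,x\rangle$ and $\sum_ix_i$. We claim that it does not increase $\risk$.

In~\eqref{eq:dirichlet}, replace $U$ by $UV$, where $V$ is Haar random in the copy of $U(2)$ acting on $e_1$ and $e_j$. Fix $U$. Write the projection of $U^\dagger u$ onto these two coordinates as $\xi u'$, where $\xi\ge0$ and $u'$ is a unit vector. The factor $\xi^{2t}$ and the factors with $i\notin\{1,j\}$ do not depend on $V$ and are unchanged by the move. The remaining weight is
\[
\frac{|u'^\dagger Ve_1|^{2p}\,|u'^\dagger Ve_j|^{2q}}{p!\,q!}.
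\]
Its integral over $V$ is $1/(t+1)!$, which is also unchanged by the move. Under the normalized weight, the projector $\Pi=Ve_1e_1^\dagger V^\dagger$, written in an orthonormal basis starting with $u'$, is distributed as $\bs\Pi_{p,q}$. The $2\times2$ block of $VxV^\dagger$ is $x_jI+(x_1-x_j)\Pi$, so $f(UVxV^\dagger U^\dagger)$ is a convex function $h(\Pi)$. After the move, $\Pi$ is distributed as $\bs\Pi_{t,0}$, and the block is
\[
x_jI+(x_1-x_j)\Big(\frac pt\,\Pi+\frac qt\,(I-\Pi)\Big).
\]
Lemma~\ref{lem:beta} now proves the claim.

After at most $d-1$ moves, we have $\tau_\mu=\omega$ and $x_1=a$. Permutations of the coordinates $2,\dots,d$ fix $\omega$. By invariance and convexity, replacing $x_2,\dots,x_d$ by their mean does not increase $\risk(\omega,x)$. This proves~\eqref{eq:pointwise}.
\end{proof}

\section{The moment generating function}

\begin{proof}[Proof of Theorem~\ref{thm:mgf}]
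Fix $\lambda$, and put $\ell=\ell(\lambda)$. Let $\bs G$ be a $d\times d$ matrix whose first $\ell$ columns have independent standard complex Gaussian entries and whose other columns are zero. By the complex Bartlett decomposition~\cite{Goo63}, $\bs G$ is distributed as $\bU\bs R$, where $\bU$ is Haar random and $\bs R$ is an independent upper triangular matrix with independent entries. For $i\le\ell$ we have $|\bs R_{ii}|^2\sim\mathrm{Gamma}(d-i+1)$. For $i<j\le\ell$ the entry $\bs R_{ij}$ is a standard complex Gaussian. All other entries vanish.

Let $\pi$ be the law of $\bs R$, and let $c=\E[\prod_{i\le\ell}|\bs R_{ii}|^{2\lambda_i}]$. By~\eqref{eq:triangular},
\begin{equation}\label{eq:gaussian}
\frac{D_\lambda}{c}\,\nu_\lambda(UR)\,\omega\,\nu_\lambda(UR)^\dagger\dU\,\pi(\mathrm{d}R)
=D_\lambda\,\omega^U\dU\cdot\pi'(\mathrm{d}R),
\end{equation}
where $\pi'$ is the same as $\pi$ except that $|\bs R_{ii}|^2\sim\mathrm{Gamma}(d-i+1+\lambda_i)$. Thus~\eqref{eq:gaussian} is a POVM: it performs Keyl's measurement and independently samples $\bs R\sim\pi'$.

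\paragraph{Step 1: comparison.}
Under $\pi'$, the matrix $\E[\bs R\bs R^\dagger]-\ell I$ is diagonal. For $i\le\ell$, its $i$-th entry is
\[
(d-i+1+\lambda_i)+(\ell-i)-\ell=\lambda_i+d+1-2i,
\]
and for $i>\ell$ it is $-\ell$. By~\eqref{eq:up}, averaging these entries over each block gives $\lup$. So if $\bs V$ is an independent Haar random block diagonal unitary, then
\[
\E\big[\bs V(\bs R\bs R^\dagger-\ell I)\bs V^\dagger\big]=\lup .
\]
By Jensen's inequality, for every $U$,
\[
e^{\tr(AU\lup U^\dagger)}\le e^{-\ell\tr(A)}\,\E\big[e^{\tr(AU\bs V\bs R\bs R^\dagger\bs V^\dagger U^\dagger)}\big].
\]
Integrate this against $D_\lambda\,\omega^U\dU$. Since $\omega^{UV}=\omega^U$, the factor $\bs V$ can be absorbed into $U$. Then~\eqref{eq:gaussian} gives
\begin{equation}\label{eq:jensen}
D_\lambda\int e^{\tr(AU\lup U^\dagger)}\omega^U\dU
\ \preceq\ e^{-\ell\tr(A)}\,\frac{D_\lambda}{c}\E\big[e^{\tr(A\bs G\bs G^\dagger)}\,\nu_\lambda(\bs G)\,\omega\,\nu_\lambda(\bs G)^\dagger\big].
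\end{equation}

\paragraph{Step 2: the Gaussian integral.}
Let $S=(I-A)^{-1/2}$. A linear change of variables in each of the $\ell$ Gaussian columns shows that, for every polynomial $\phi$ in the entries of $G$ and $\overline G$,
\[
\E\big[e^{\tr(A\bs G\bs G^\dagger)}\phi(\bs G)\big]=\det(I-A)^{-\ell}\,\E[\phi(S\bs G)].
\]
We have $\nu_\lambda(SG)=\nu_\lambda(S)\nu_\lambda(G)$, and~\eqref{eq:gaussian} integrates to the identity. So the right-hand side of~\eqref{eq:jensen} equals
\[
e^{-\ell\tr(A)}\det(I-A)^{-\ell}\,\nu_\lambda(S)\nu_\lambda(S)^\dagger=e^{\ell\Psi(A)}\,\nu_\lambda\big((I-A)^{-1}\big).
\]

\paragraph{Step 3: summing over diagrams.}
Multiply~\eqref{eq:jensen} by $e^{-\ell\Psi(A)}$, take the trace against $\dim(\lambda)\nu_\lambda(\rho)$, and sum over $\lambda$. The left-hand side becomes the expectation in the theorem. By~\eqref{eq:trace}, the right-hand side becomes
\[
\sum_\lambda\dim(\lambda)\tr\big(\nu_\lambda(\rho(I-A)^{-1})\big)=\tr\big(\rho(I-A)^{-1}\big)^n.\qedhere
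\]
\end{proof}

\end{document}
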